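\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\sbinom}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}
\DeclareMathOperator{\gap}{gap_2}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{\textbf{A Short Proof of the Gap Bound for Generalized Combination Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the lower bound of Liu, Wei, Puchinger, Wachter-Zeh, and Schwartz on the alphabet-size gap between scalar-linear and vector-linear solutions of non-trivially solvable generalized combination networks. We give a short, self-contained proof of this bound, with the same constants and parameter range. Working with the kernels of the coding maps reduces it to a pigeonhole argument, one expectation, and a count of the roots of a polynomial.
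\end{abstract}

\section{Introduction}
\label{sec:intro}

In network coding~\cite{ACLY00}, a node may combine the packets it receives before sending them on. A linear code is called scalar or vector~\cite{EF11} according to whether a packet is a field element or a vector. Etzion and Wachter-Zeh~\cite{EW18} introduced the \emph{generalized combination networks} and showed that some of them need a much larger alphabet for a scalar solution than for a vector solution. Etzion and Zhang~\cite{EZ19} then described the linear solutions of these networks as covering Grassmannian codes. Further bounds on such codes, including probabilistic ones, can be found in~\cite{EKOO,QWXG,ZF26}.

The subject of this paper is the main theorem of Liu, Wei, Puchinger, Wachter-Zeh, and Schwartz~\cite[Thm.~6]{Liu20}, which bounds the gap from below in terms of the network parameters. Its proof has two parts. Small scalar solutions are excluded by a two-level count of subspaces in one parameter range, and by a packing bound from~\cite{EZ19} in the other. Vector solutions are obtained from the Lov\'asz Local Lemma and the rank distribution of matrices in one range, and from duals of lifted maximum rank distance (MRD) codes in the other. The journal version~\cite[Thm.~7]{Liu21} rests on the same ingredients, and we know of no other proof.

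Our goal is a simpler proof of the whole theorem. We keep the two parts, but in each we only ask how many coding maps vanish on a subspace that is one dimension too large for the direct links. A single pigeonhole argument then gives the scalar bound in both ranges. One expectation replaces both the Local Lemma and the rank distribution. A root count replaces the results on MRD codes, lifting, and duality. The tools are classical, and we credit them where they are used. No proof below relies on a result of the cited papers.

Section~\ref{sec:pre} fixes the notation and states the condition on kernels. Sections~\ref{sec:ub} and~\ref{sec:lb} bound the largest possible middle layer from above and from below. Section~\ref{sec:gap} deduces the gap bound, Theorem~\ref{thm:gap}, and Section~\ref{sec:disc} compares the two proofs.

\section{Preliminaries}
\label{sec:pre}

\subsection{The Generalized Combination Network}

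Let $\alpha\geq2$, $r,h,\ell\geq1$, and $\eps\geq0$ be integers. We write $\cN$ for the $(\eps,\ell)-\cN_{h,r,\alpha\ell+\eps}$ network. Its source holds $h$ messages and has $\ell$ links to each of $r$ middle nodes. For every set of $\alpha$ middle nodes there is one receiver, which has $\ell$ links from each node of the set and $\eps$ direct links from the source. As in~\cite{Liu20}, we assume throughout that the network is \emph{non-trivially solvable}, that is,
\begin{equation}\label{eq:range}
\ell+\eps<h\leq\alpha\ell+\eps .
\end{equation}

\subsection{Linear Solutions and the Gap}

Let $q$ be a prime power and $t\geq1$ an integer. In a \emph{$(q,t)$-linear solution}, the messages and the packets on the links lie in $\F_q^t$, all nodes apply $\F_q$-linear maps, and every receiver can determine all $h$ messages. Let $q_s(\cN)$ be the least $q$ for which there is a $(q,1)$-linear solution, and let $q_v(\cN)$ be the least $q^t$ for which there is a $(q,t)$-linear solution. The \emph{gap} is
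\[
\gap(\cN)\triangleq\log_2q_s(\cN)-\log_2q_v(\cN).
\]

\subsection{Subspaces and Kernels}

Put $\gamma\triangleq3.48$. All that matters about this constant is that it exceeds $\prod_{i\geq1}(1-2^{-i})^{-1}=3.46\ldots$, so that the number of $k$-dimensional subspaces ($k$-subspaces) of $\F_q^n$ satisfies the usual estimate (cf.~\cite[Lemma~4]{KK08})
\begin{equation}\label{eq:gauss}
\sbinom{n}{k}_q=\prod_{i=1}^{k}\frac{q^{n-k}-q^{-i}}{1-q^{-i}}<\gamma q^{k(n-k)}.
\end{equation}

A linear map \emph{kills} a subspace if it vanishes on it. From now on,
\[
k\triangleq\eps t+1 .
\]
The following criterion is a form of~\cite[Cor.~2 and Thm.~8]{EZ19}.

\begin{lemma}\label{lem:kernel}
The network $\cN$ has a $(q,t)$-linear solution if and only if there are linear maps $A_1,\dots,A_r\colon\F_q^{ht}\to\F_q^{\ell t}$, not necessarily distinct, such that no $k$-subspace is killed by $\alpha$ of them.
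\end{lemma}

\begin{IEEEproof}
Let $A_i$ describe what the source sends to the $i$th middle node. Consider a receiver, and let $K$ be the common kernel of its $\alpha$ maps. Its packets from the middle layer vanish on $K$. To allow decoding, the direct links must therefore carry a map to $\F_q^{\eps t}$ that is injective on $K$, which forces $\dim K<k$. Conversely, if $\dim K<k$ then such a linear map exists. Together with the $\alpha$ maps $A_i$, forwarded by the middle nodes, it determines the messages.
\end{IEEEproof}

\section{An Upper Bound on the Middle Layer}
\label{sec:ub}

As in~\cite[Sec.~III]{Liu20}, we begin by setting some middle nodes aside. We then pass to one subspace of their common kernel, just large enough that every map kills a $k$-subspace of it.

\begin{theorem}\label{thm:ub}
Let $m\geq0$ be an integer with $(m+1)\ell<h-\eps$. If $\cN$ has a $(q,t)$-linear solution, then
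\[
r-m<\gamma(\alpha-1-m)\,q^{\ell t(\eps t+1)}.
\]
\end{theorem}

\begin{IEEEproof}
By~\eqref{eq:range} we have $m<\alpha-1$, so we may assume $r>m$. Take maps as in Lemma~\ref{lem:kernel}. The common kernel of $A_1,\dots,A_m$ has dimension at least $(h-m\ell)t\geq\ell t+k$. Fix an $(\ell t+k)$-subspace $W$ of it.

Each of the other $r-m$ maps has rank at most $\ell t$, so it kills some $k$-subspace of $W$. Each $k$-subspace of $W$ is killed by the first $m$ maps, and hence by at most $\alpha-1-m$ others. By~\eqref{eq:gauss}, $W$ has fewer than $\gamma q^{\ell tk}$ such subspaces.
\end{IEEEproof}

\section{Lower Bounds on the Middle Layer}
\label{sec:lb}

We next give two sufficient conditions for a solution. Their exponents are the functions $f$ and $g$ of~\cite{Liu20}, which we write in factored form. With $\mu\triangleq\max\{\ell,h-\ell\}$,
\begin{align}
f(t)&\triangleq(\eps t+1)\bigl((\alpha\ell+\eps-h)t+1\bigr),\label{eq:f}\\
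g(t)&\triangleq\mu t\bigl((\ell+\eps-\mu)t+1\bigr).\label{eq:g}
\end{align}

\subsection{A Lower Bound by Deletion}

We choose the maps at random, as in~\cite[Thm.~4]{Liu20}. We count the subspaces that violate Lemma~\ref{lem:kernel} and remove the violations by the standard deletion method~\cite[Ch.~3]{AS}.

\begin{theorem}\label{thm:random}
If $e\gamma r^{\alpha-1}\leq(\alpha-1)!\,q^{f(t)}$, then $\cN$ has a $(q,t)$-linear solution.
\end{theorem}

\begin{IEEEproof}
Choose $n=r+\lfloor r/\alpha\rfloor$ linear maps $\F_q^{ht}\to\F_q^{\ell t}$ uniformly and independently. A \emph{violation} is a $k$-subspace together with a set of $\alpha$ indices whose maps all kill it. One map kills a given $k$-subspace with probability $q^{-\ell tk}$. Since $n^\alpha\leq(1+1/\alpha)^\alpha r^\alpha<er^\alpha$, the expected number of violations is, by~\eqref{eq:gauss},
\begin{align*}
\binom{n}{\alpha}\sbinom{ht}{k}_q q^{-\alpha\ell tk}
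&<\frac{e\gamma r^\alpha}{\alpha!}\,q^{k(ht-k-\alpha\ell t)}\\
&=\frac{e\gamma r^\alpha}{\alpha!}\,q^{-f(t)}\leq\frac r\alpha .
\end{align*}
So some choice has at most $\lfloor r/\alpha\rfloor$ violations. Delete one map from each. At least $r$ maps remain, with no violation, and Lemma~\ref{lem:kernel} applies.
\end{IEEEproof}

\subsection{A Lower Bound by Counting Roots}

The next statement is~\cite[Cor.~2]{Liu20}; see also~\cite{EW18,EKOO}. The polynomials in the proof are those behind the codes of~\cite{Del78,Gab85,KK08}, and the $(\alpha-1)$-fold repetition is taken from~\cite{Liu20}. The condition of Lemma~\ref{lem:kernel} can be checked on them directly.

\begin{theorem}\label{thm:poly}
If $h\leq2\ell+\eps$ and $r\leq(\alpha-1)q^{g(t)}$, then $\cN$ has a $(q,t)$-linear solution.
\end{theorem}

\begin{IEEEproof}
Let $F=\F_{q^{\mu t}}$ and $d=(\ell+\eps-\mu)t\geq0$. Fix an $\F_q$-subspace $Y\subseteq F$ of dimension $(h-\ell)t$ and an $\F_q$-linear surjection $\pi\colon F\to\F_q^{\ell t}$. Identify $\F_q^{ht}$ with $\F_q^{\ell t}\times Y$. Each of the $|F|^{d+1}=q^{g(t)}$ polynomials $P(z)=\sum_{j=0}^{d}c_jz^{q^j}$ over $F$ gives an $\F_q$-linear map
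\[
A_P(x,y)=x+\pi(P(y)).
\]
Suppose that $P\neq P'$ and $A_P(x,y)=A_{P'}(x,y)=0$. Then $y$ determines $x$, and $(P-P')(y)\in\ker\pi$. The nonconstant polynomial $P-P'$ takes each value at most $q^d$ times. Hence the common kernel of $A_P$ and $A_{P'}$ has at most $q^d|\ker\pi|=q^{\eps t}$ elements, and contains no $k$-subspace.

Assign polynomials to the $r$ middle nodes, using each at most $\alpha-1$ times. Any $\alpha$ nodes include two with different polynomials, so Lemma~\ref{lem:kernel} applies.
\end{IEEEproof}

\section{The Bound on the Field Size Gap}
\label{sec:gap}

It remains to substitute. The constants of~\cite{Liu20} are
\[
\theta\triangleq\alpha-\left\lfloor\frac{h-\eps}{\ell}\right\rfloor+1,
\qquad
\beta\triangleq\left(\frac{(\alpha-1)!}{2e\gamma\alpha}\right)^{\frac1{\alpha-1}}.
\]

\begin{theorem}[{\cite[Thm.~6]{Liu20}}]\label{thm:gap}
Let $\alpha\geq2$, $r,h,\ell\geq1$, and $\eps\geq0$ satisfy~\eqref{eq:range}. Let $t_\Delta$ and $t_\star$ be the least positive integers with $2^{f(t_\Delta)/(\alpha-1)}\geq r/\beta$ and $2^{g(t_\star)}\geq r/(\alpha-1)$, respectively. Then
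\[
\gap(\cN)\geq
\begin{cases}
\frac1{\ell(\eps+1)}\log_2\frac{r+\theta-\alpha}{\gamma\theta}-t_\Delta & h\geq2\ell+\eps,\\[1ex]
\frac1{\ell(\eps+1)}\log_2\frac{r}{\gamma(\alpha-1)}-t_\star & h<2\ell+\eps.
\end{cases}
\]
\end{theorem}

The first expression is read as $-\infty$ when it is undefined, that is, when $r+\theta-\alpha\leq0$ or no $t_\Delta$ exists.

\begin{IEEEproof}
Write $q_s=q_s(\cN)$ and $q_v=q_v(\cN)$. If $h\geq2\ell+\eps$, use Theorem~\ref{thm:ub} with $t=1$ and $m=\lfloor(h-\eps)/\ell\rfloor-2=\alpha-1-\theta$. Also use Theorem~\ref{thm:random} with $(q,t)=(2,t_\Delta)$, whose hypothesis holds because $e\gamma\beta^{\alpha-1}\leq(\alpha-1)!$. They give
\[
r+\theta-\alpha+1<\gamma\theta\,q_s^{\ell(\eps+1)},\qquad q_v\leq2^{t_\Delta}.
\]
If $h<2\ell+\eps$, use Theorem~\ref{thm:ub} with $t=1$ and $m=0$, which~\eqref{eq:range} permits, and Theorem~\ref{thm:poly} with $(q,t)=(2,t_\star)$. They give
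\[
r<\gamma(\alpha-1)\,q_s^{\ell(\eps+1)},\qquad q_v\leq2^{t_\star}.
\]
In both cases, taking logarithms completes the proof.
\end{IEEEproof}

The growth of the gap with $r$ can now be read off.

\begin{corollary}\label{cor:gap}
Fix $\alpha\geq2$ and $h,\ell,\eps\geq1$ with $\ell+\eps<h<\alpha\ell+\eps$. As $r\to\infty$,
\[
\gap(\cN)\geq\frac{\log_2r}{\ell(\eps+1)}-O\bigl(\sqrt{\log r}\bigr),
\]
so $\gap(\cN)=\Omega(\log r)$.
\end{corollary}

\begin{IEEEproof}
Let $r\geq\alpha$, so that also $r>\beta$. Keeping only the quadratic terms of~\eqref{eq:f} and~\eqref{eq:g}, we get
\begin{align*}
t_\Delta&\leq\left\lceil\sqrt{\frac{(\alpha-1)\log_2(r/\beta)}{(\alpha\ell+\eps-h)\eps}}\,\right\rceil &&\text{if }h\geq2\ell+\eps,\\
t_\star&\leq\left\lceil\sqrt{\frac{\log_2(r/(\alpha-1))}{\mu(\ell+\eps-\mu)}}\,\right\rceil &&\text{if }h<2\ell+\eps,
\end{align*}
where the denominators are positive by assumption. Now apply Theorem~\ref{thm:gap}.
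\end{IEEEproof}

\begin{remark}
The corresponding consequence in the January 2020 text of~\cite[Cor.~3]{Liu20} allows $h=\alpha\ell+\eps$, has no ceilings, and has $\ell\eps$ in place of $\mu(\ell+\eps-\mu)$ (the two agree for $h\leq2\ell$). We do not claim that version, which fails in the following two examples. Neither affects Theorem~\ref{thm:gap}.

First, take $(\alpha,\ell,\eps,h)=(2,1,1,3)$ and $r\geq2$. In a $(q,t)$-linear solution, the row spaces of the $A_i$ are $t$-subspaces of $\F_q^{3t}$ that pairwise meet in $0$. Thus $r\leq(Q^3-1)/(Q-1)$ with $Q=q^t$. There are that many pairwise independent linear forms on $\F_Q^3$, and they give a $(Q,1)$-linear solution. The gap is therefore $0$ for all $r$, and not $\Omega(\log r)$.

Second, take $(\alpha,\ell,\eps,h)=(2,3,2,6)$ and $r=4^9$. Theorem~\ref{thm:poly} gives $q_s(\cN)\leq4$. Since $q^t\geq4$ whenever $t\geq2$, the gap is $0$, whereas the formula without ceilings gives $16/9-\sqrt3>0$.
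\end{remark}

\section{Discussion}
\label{sec:disc}

We have proved the gap bound of~\cite{Liu20} from basic facts on linear algebra and finite fields. The savings come from counting $(\eps t+1)$-subspaces of kernels.

For the upper bound, \cite[Lemma~1 and Thm.~2]{Liu20} count inside each member of a family of subspaces and then sum over the family, and the range $h<2\ell+\eps$ is referred to~\cite{EZ19}. Theorem~\ref{thm:ub} counts once, inside a single subspace, and covers both ranges.

For the random construction, \cite[Lemmas~2--4 and Thm.~4]{Liu20} enumerate matrices by rank, estimate the resulting sum, bound the dependencies, and apply the Local Lemma. In Theorem~\ref{thm:random}, the quantity $q^{-f(t)}$ appears at once, as the number of $k$-subspaces times the probability that $\alpha$ maps kill a given one, up to the factor $\gamma$. The shorter argument also improves the constant $\beta$ by a factor of $(2\alpha)^{1/(\alpha-1)}$.

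For the algebraic construction, \cite[Thm.~5]{Liu20} cites the existence of MRD codes and the distance of their liftings, and then dualizes. Theorem~\ref{thm:poly} uses the same kind of code, but constructs and verifies it with one root count.

Theorem~\ref{thm:gap} does not give a gap that grows with $r$ when $\eps=0$ or $h=\alpha\ell+\eps$. We do not determine the gap of those networks in general.

\end{document}
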